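# Meta-Learning Priors by Local Entropy: Tight Rates and Chance-Level Failure in Binary Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian meta-learners avoid nested optimization by choosing the prior that maximizes local entropy. Existing theory gives upper bounds on the error of this prior, but does not determine that error. We study it for binary classification, with unlimited training tasks and priors over all classifiers. (1) On noise-free threshold tasks with task-dependent inputs, the prior that labels points by coin flips is an exact maximizer at every temperature. It is also optimal for every objective that is convex in the law of the losses. The error of all maximizers can be made arbitrarily close to 1/2, while the true prior attains $O(1/m)$ from $m$ examples at a large enough inverse temperature $\beta$. (2) For every concept class and $\beta\le 2m$, we determine the worst-case realizable error of the maximizer, up to universal constants and an additive $O(1/\beta)$. (3) With $(\epsilon,\delta)$-private priors and fixed $\epsilon>0$, the method learns a class exactly when a certain dimension is finite: the representation dimension for $\delta=0$, the Littlestone dimension for $\delta=m^{-c}$ with $c\ge1$, and the VC dimension for $0<c<1$.

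## 1 Introduction

In PAC-Bayesian meta-learning, past tasks are summarized by a prior, which is updated on the sample of a new task [Pentina and Lampert, 2014; Amit and Meir, 2018]. Selecting the prior by the test error of the resulting posterior is a nested problem. Rothfuss *et al.* [2021] and Liu *et al.* [2024] instead minimize a PAC-Bayesian bound whose best posterior has a closed form. What remains is a log-partition function, known as the local entropy or generalized marginal likelihood. Liu *et al.* also let the prior depend on the new sample through a differentially private (DP) mechanism.

This approach leaves two points open. (1) The prior with the smallest bound need not have a small error. (2) Privacy makes a data-dependent prior admissible, but it is unclear which additional problems it makes learnable. We therefore ask: *what can be learned by maximizing local entropy, and what is lost by giving up the nested objective?*

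We answer this for binary labels and the 0–1 loss. To isolate the objective, we give the meta-learner unlimited tasks, exact optimization and priors over all classifiers. The threshold counterexample also holds with finitely many tasks and a suitably parametrized Gaussian family.

**Contributions.**

- On threshold tasks with task-dependent inputs, local entropy selects a prior that is useless on unseen points, although the true prior is nearly perfect at large $\beta$. No convex objective based on the losses excludes this prior (Section 3.1).
- For $\beta\le2m$, we characterize the worst-case error of the selected prior by a localized dimension. The upper bound comes from the optimality conditions, and can be smaller than the optimized PAC-Bayesian bound by a factor of order $\ln\beta$ (Section 3.2).
- For private priors, we prove a sharp lower bound on thresholds that depends only on $m\delta$. We then classify the learnable classes in three ranges of $\delta$ (Section 3.3).
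- On noise-free tasks, letting the prior see the unlabeled inputs, including the query, removes the failure (Section 4).

### 1.1 Related Work

**Learning priors.** Local entropy comes from Chaudhari *et al.* [2017]. Dziugaite and Roy [2018a; 2018b] linked it to PAC-Bayesian priors and introduced private priors; see Lampert *et al.* [2026] for recent bounds. Riou *et al.* [2023] give fast rates for learning a prior, measured against the best bound. Lotfi *et al.* [2022] give examples in which marginal likelihood and generalization disagree. When inputs are independent of the target, the Gibbs learner with the true prior is within a factor of two of optimal [Haussler *et al.*, 1994].

**Limits of PAC-Bayes and privacy.** The closest work is Livni and Moran [2020], who show that PAC-Bayesian bounds cannot certify the learning of thresholds. The existence of accurate learners with small divergence from a prior is equivalent to private learnability, in both a pure and an approximate form [Beimel *et al.*, 2019; Moran *et al.*, 2023; Alon *et al.*, 2024]. These results already suggest the dimensions that appear in Theorem 6, and Proposition 4 uses their arguments. Our additions concern the optimizer itself: its exact form, the extension to all convex objectives, its tight error rate, and the sharp dependence on $\delta$.

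**Borrowed tools.** Random paths in a mistake tree were used as hard distributions by Feldman and Xiao [2014]. Our optimality condition is that of rate–distortion theory [Blahut, 1972]. Localization goes back to Le Cam [1973] and, in PAC-Bayes, to Catoni [2007]. Theorem 5 builds on the Ramsey argument of Alon *et al.* [2019], whose lower bound assumes $\delta=O(1/(m^2\log m))$, and on random sequences of the kind studied by Jakobsen *et al.* [2016]. A related list-reconstruction argument appears in Moran *et al.* [2026].

## 2 Preliminaries: PAC-Bayesian Framework

**Background.** The input space $\mathcal X$ is finite, $\mathcal H=\{0,1\}^{\mathcal X}$, and $\ell(h,(x,y))=\mathbf 1[h(x)\ne y]$. A task is a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$. We write $\mathcal L(h,\mathcal D)$ for the expected error and $\widehat{\mathcal L}(h,S)$ for the empirical error on $S\sim\mathcal D^m$. A task is *realizable* by a class $\mathcal C$ if some member of $\mathcal C$ has zero error on it. An *environment* $\mathcal T$ is a finitely supported distribution over tasks.

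**Local entropy.** For $\beta=\lambda m\in(0,\infty]$ and a prior $P$ on $\mathcal H$, let

$$Z(S,P)=\mathbb E_{h\sim P}\,e^{-\beta\widehat{\mathcal L}(h,S)},\qquad Q(S,P)(h)=\frac{P(h)e^{-\beta\widehat{\mathcal L}(h,S)}}{Z(S,P)},$$

with the convention $\infty\cdot0=0$. Here $Q=Q(S,P)$ is the Gibbs posterior. The local entropy $F_\beta(P,S)=\ln Z(S,P)$ satisfies [Catoni, 2007]

$$-F_\beta(P,S)=\beta\widehat{\mathcal L}(Q,S)+\mathrm{KL}(Q\|P).\tag{1}$$

Draw $\mathcal D\sim\mathcal T$, $S\sim\mathcal D^m$ and $h\sim Q(S,P)$, and define

$$J(P)=\mathbb E[-F_\beta(P,S)],\qquad R(P)=\mathbb E\,\mathcal L(h,\mathcal D).$$

Thus $J$ is the local-entropy objective with unlimited tasks, and $R$ is the transfer error. A minimizer of $J$ is called *entropy-optimal*.

The *blind prior* $U$ is uniform on $\mathcal H$. Its posterior flips a coin at every unseen input. On realizable tasks,

$$J(U)\le m\ln2\quad\text{for every }\beta.\tag{2}$$

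**Private priors.** A randomized map $S\mapsto P(S)$ is $(\epsilon,\delta)$-DP if $\Pr[P(S)\in E]\le e^\epsilon\Pr[P(S')\in E]+\delta$ for every event $E$ and all $S,S'$ that differ in one example. For such a map, $J$ and $R$ also average over $P(S)$. Minimizers of $J$ exist by compactness, among both data-free and private priors.

## 3 Transfer Error of Priors from Local Entropy

We first give an environment in which the entropy-optimal priors can be found exactly. We then treat arbitrary task families, and finally private priors. All proofs are in Appendix A.

### 3.1 Chance-Level Priors for Thresholds

Let $\mathcal X=\{0,\dots,2^d-1\}$ and $c_t(x)=\mathbf 1[x\le t]$. Write $t$ in binary as $t_1\cdots t_d$, and let $x_j$ have the digits $t_1\cdots t_{j-1}10\cdots0$. These are the points that binary search visits, and $c_t(x_j)=t_j$.

In the *bisection environment*, $t$ is uniform and $\mathcal D_t$ is uniform on $\{(x_j,t_j)\}_{j\le d}$. The *true prior* $P^\circ$ is uniform on the thresholds.

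For a sample $S$ of any fixed size, let $\pi(P,S)$ be the law of the loss vector $(\ell(h,z))_{z\in S}$ under $h\sim P$. A *convex loss-based objective* has the form $\mathbb E\,\Gamma(\pi(P,S))$ with $\Gamma$ convex. The objective $J$ is an example. By data processing and joint convexity, so is $\mathbb E\inf_Q\{\beta\widehat{\mathcal L}(Q,S)+D_f(Q\|P)\}$ for any $f$-divergence.

**Theorem 1** (Local entropy selects the blind prior)**.** *Fix $\kappa\ge1$ and let $d=\lfloor\kappa m\rfloor$. The following hold in the bisection environment.*

*(a) If $\lambda_0>2\kappa\ln2$, then $R(P^\circ)\le C(\kappa,\lambda_0)/m$ for all $\beta\ge\lambda_0m$.*

*(b) For every $\beta\in(0,\infty]$, the prior $U$ is entropy-optimal, and every entropy-optimal $P$ satisfies*

$$R(P)\ge\tfrac12\Big[(1-1/d)^m-e^{-m(m-1)/(2d)}\Big]\xrightarrow[m\to\infty]{}\tfrac12e^{-1/\kappa}.$$

*(c) The prior $U$ minimizes every convex loss-based objective.*

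*(d) Every prior with $J(P)<\infty$ satisfies $R(P)\ge\frac12-\sqrt{J(P)/(2d)}$.*

**Remark.** For large $\kappa$, the selected prior is nearly at chance at every temperature. Direct minimization of $R$ at $\beta=2\kappa m$ gives $O(1/m)$. A gap already occurs in the range $\lambda<2$ used by Liu *et al.* [2024]. At $\kappa=1.4$ and $\lambda=1.95$, the true prior has error $O(1/m)$, while every entropy-optimal prior has error above $0.24$ for large $m$.

Part (d) also covers approximate maximizers, and it extends to a finite number of tasks.

**Corollary 2** (Finitely many tasks)**.** *In the same environment, let $\beta<\infty$ and $c>0$. Fix a hyper-prior $\mathcal P$ and put $J_0=\mathbb E_{P\sim\mathcal P}J(P)$. Suppose that a hyper-posterior $\mathcal Q$, learned from $n$ tasks, scores no worse than $\mathcal P$ on*

$$\frac1n\sum_{i=1}^n\mathbb E_{P\sim\mathcal Q}[-F_\beta(P,S_i)]+c\,\mathrm{KL}(\mathcal Q\|\mathcal P).\tag{3}$$

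*Then*

$$\mathbb E\,\mathbb E_{P\sim\mathcal Q}R(P)\ge\frac12-\sqrt{\Big(1+\frac{\beta}{cn}\Big)\frac{J_0}{2d}}.$$

Up to scaling, (3) is the objective of Liu *et al.* [2024]. Section 5 gives an instance with Gaussian priors.

### 3.2 Tight Rates with Data-Free Priors

Let $\mathfrak D$ be a family of tasks. Define $\mathcal E(\mathfrak D)$ as the supremum of $R(P)$ over all environments on $\mathfrak D$ and all their entropy-optimal priors.

The quantity that governs $\mathcal E$ is the number of nats needed to halve the error of a given classifier. For $\alpha\in(0,\frac12]$, define the *local representation dimension* by

$$e^{-\rho_{\rm loc}(\alpha)}=\min_{h\in\mathcal H}\ \max_{G}\ \inf_{\mathcal D\in\mathfrak D:\ \mathcal L(h,\mathcal D)\le\alpha}G\{g:\mathcal L(g,\mathcal D)\le\alpha/2\}.$$

Here $G$ ranges over distributions on $\mathcal H$, and an empty infimum equals 1. The associated fixed point is

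$$\alpha^\star(\beta)=\sup\{\alpha\in(0,\tfrac12]:\rho_{\rm loc}(\alpha)\ge\beta\alpha\},\qquad\sup\emptyset=0.$$

**Theorem 3** (Worst-case error of the maximizer)**.** *For every family $\mathfrak D$ and every $\beta\le2m$,*

$$\frac14\alpha^\star(4\beta)-\frac1{4\beta}\ \le\ \mathcal E(\mathfrak D)\ \le\ 2^{13}\alpha^\star(\beta/800)+\frac{800}\beta.$$

*If $\mathfrak D$ consists of all tasks realizable by a class $\mathcal C$, then, with universal constants,*

$$\mathcal E(\mathfrak D)+1/\beta\ \asymp\ \alpha^\star(\beta)+1/\beta.$$

**Remark.** The two sides match for each class separately. The upper bound cannot be obtained from the PAC-Bayesian bound. Section 5 gives an environment where the error is $O(1/\beta)$ although $J(P)/\beta=\Omega(\ln\beta/\beta)$ for every prior.

A global dimension gives bounds at all temperatures, with a logarithmic gap. For a class $\mathcal C$, define

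$$e^{-\rho(\alpha)}=\max_P\ \inf_{\mathcal D\text{ realizable}}P\{h:\mathcal L(h,\mathcal D)\le\alpha\}.$$

Up to an additive constant, $\rho(1/4)$ is the representation dimension of Beimel *et al.* [2019], which governs learning under pure DP.

**Proposition 4** (All temperatures)**.** *Let $\mathfrak D$ consist of all tasks realizable by $\mathcal C$. Let $\beta\in(0,\infty]$, $\bar\beta=\min\{\beta,m\}$ and $k=\max\{6,\rho(1/4)\}$, and assume $k\le\bar\beta$. Then, for a universal constant $C$,*

$$\mathcal E(\mathfrak D)\le C\,\frac k{\bar\beta}\ln\frac{2\bar\beta}k.$$

*If $\rho(1/4)\ge6$, then also $\mathcal E(\mathfrak D)\ge k/(32\bar\beta)$.*

**Remark.** At $\beta=\infty$, any prior with support $\mathcal C$ performs empirical risk minimization, so its sample complexity is controlled by the VC dimension. The entropy-optimal prior pays the representation dimension even at this temperature.

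### 3.3 Private Data-Dependent Priors

Define

$$\varphi(s)=\frac12\int_0^1(1-sv)_+\,dv=\begin{cases}\frac12-\frac s4,&0\le s\le1,\\[2pt] \frac1{4s},&s\ge1.\end{cases}$$

**Theorem 5** (Private priors on thresholds)**.** *For all $m$, finite $\epsilon,K\ge0$ and $\eta>0$, there is an environment of realizable threshold tasks with the following property. For every $\delta$, every $(\epsilon,\delta)$-DP prior $P(S)$, and every posterior $Q$ computed from $S$ and $P(S)$ with $\mathbb E\,\mathrm{KL}(Q\|P(S))\le K$,*

$$\mathbb E\,\mathcal L(Q,\mathcal D)\ge\varphi(m\delta)-\eta.$$

*The curve is sharp: for fixed $s>0$ and $\delta=s/m$, a $(0,\delta)$-DP point-mass prior has error $\varphi(s)+o(1)$ in these environments as $m\to\infty$.*

**Remark.** By (1) and (2), the choice $K=m\ln2$ covers the entropy-optimal private priors at every temperature. When $m\delta$ is small they are nearly at chance, whatever the value of $\epsilon$. The domain in this theorem is very large, since it comes from Ramsey's theorem.

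Now let $\mathcal C$ be a class on an arbitrary domain. Its representation dimension is taken to be the supremum of $\rho(1/4)$ over finite subdomains. Let $\mathcal E_m(\mathcal C;\beta,\epsilon,\delta)$ be the supremum of $R$ over finite subdomains, realizable environments on them, and minimizers of $J$ among $(\epsilon,\delta)$-DP priors.

**Theorem 6** (What local entropy can learn)**.** *Fix $\epsilon>0$ and a row of the table. If the dimension of $\mathcal C$ in that row is finite, then $\mathcal E_m(\mathcal C;m,\epsilon,\delta_m)\to0$. If it is infinite, the last column is a lower bound on $\mathcal E_m(\mathcal C;\beta,\epsilon,\delta_m)$ for every $m$ and every $\beta\in(0,\infty]$.*

| $\delta_m$ | Dimension | Lower bound if infinite |
|---|---|---|
| $0$ | representation | $1/2$ |
| $m^{-c}$, $c\ge1$ | Littlestone | $1/2-m^{1-c}/4$ |
| $m^{-c}$, $0<c<1$ | VC | $1/2$ |

**Remark.** Pure privacy adds no learnable classes to those of Proposition 4. Thresholds, rectangles and halfspaces over the reals become learnable only in the last row. In that row the privacy constraint is weak enough to permit a prior trained without noise on a growing random subsample.

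## 4 A Non-Nested Objective with Input-Dependent Priors

In the bisection environment, the inputs carry information about the task, while local entropy scores only the labels given the inputs. This suggests giving the inputs to the prior, as in the transductive bounds of Catoni [2007].

During meta-training, use $m+1$ labeled examples $z_0,\dots,z_m$ per task. Minimize

$$\mathbb E\big[-F_\infty\big(P(x_0,\dots,x_m),(z_0,\dots,z_m)\big)\big]\tag{4}$$

over maps from input tuples to priors. At test time, $x_0$ is the query, and the prior is conditioned on the other $m$ labels. The objective is still convex and has no inner optimization.

**Proposition 7.** *In every environment of realizable tasks, every minimizer of (4) predicts $y_0$ according to its true conditional law given $(x_0,z_1,\dots,z_m)$. Its Gibbs error is at most twice the least error of any $m$-example learner, and its majority vote attains that least error.*

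**Remark.** This is the familiar consistency of log-loss training [Ortega *et al.*, 2019], and we include it to locate the cause of the failure. If all tasks share one input distribution, the true prior minimizes (4) without looking at the inputs. Task-dependent inputs are therefore essential to Theorem 1.

## 5 Examples

### 5.1 Gaussian Priors

In the bisection environment, take weights $\mathbf w=(w',w'',(w_x)_{x\in\mathcal X})$, and let $\Phi$ be the standard normal distribution function. Set $h_{\mathbf w}=c_{\lfloor2^d\Phi(w'')\rfloor}$ if $w'>0$, and $h_{\mathbf w}(x)=\mathbf 1[w_x>0]$ otherwise. Use priors $\mathcal N(\mathbf v,I)$, the hyper-prior $\mathcal N(0,I)$ and hyper-posteriors $\mathcal N(\nu,I)$.

The prior probability of fitting $S$ is at least $\Phi(-v')\prod_x\Phi(\pm v_x)$, where the product runs over the distinct inputs of $S$. Each factor is uniform on $(0,1)$ under the hyper-prior, so $J_0\le m+1$.

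Take $\beta=2\kappa m$ and $cn\ge\beta$. By Corollary 2, the minimizer of (3) has error at least $\frac12-\sqrt{(m+1)/d}$. Yet the priors with means $(v',0,\dots,0)$ converge to $P^\circ$ as $v'\to\infty$, so the same family contains priors with error $O(1/m)$.

### 5.2 Three Rates

Here $\beta\le2m$ is large.

**Thresholds on $2^d$ points.** We have $\rho_{\rm loc}\le d\ln2$. Hoeffding's inequality in the bisection environment gives $\rho(1/4)\ge d/8$. Hence $\mathcal E\asymp d/\beta$ for $48\le d\le\bar\beta$.

**Point functions on $N\ge\beta$ points.** Independent $\mathrm{Bernoulli}(\alpha/4)$ labels have error at most $\alpha/2$ with probability at least $\alpha/8$. So $\rho_{\rm loc}(\alpha)\le\ln(8/\alpha)$ and $\rho(1/4)=O(1)$.

For a lower bound, take $h\equiv0$, put mass $\alpha$ on the target point, and spread the rest uniformly. A classifier with error at most $\alpha/2$ labels the target 1 and has at most $\alpha N+1$ ones. So $\rho_{\rm loc}(\alpha)\ge-\ln(\alpha+1/N)$. Hence $\mathcal E\asymp\ln\beta/\beta$, and the logarithm in Proposition 4 is needed.

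**Thresholds with uniform inputs on $N\ge\beta$ points.** The thresholds within error $\alpha$ of a classifier lie within $2\alpha$ of each other. So $\rho_{\rm loc}\le\ln4$ and $\mathcal E=O(1/\beta)$.

For a uniform target, every $h$ satisfies $\Pr[\mathcal L(h,\mathcal D)\le s]\le2s+1/N$. Therefore $\mathbb EZ(S,P)=O(1/\beta)$, and Jensen's inequality gives $J(P)\ge\ln\beta-O(1)$ for every prior.

## 6 Conclusion

For binary classification with unrestricted priors, replacing the nested objective by local entropy can turn a nearly perfect learner into a nearly random one. We characterized the worst-case error for $\beta\le2m$ and identified the classes that private priors make learnable. A logarithmic gap remains for $\beta>2m$. Our negative results need a prior family rich enough to compete with the blind prior, so they do not apply to small, well-specified hypothesis spaces.

## A Proofs

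### A.1 Tools

We use the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\nu)+\ln\mathbb E_\nu e^f$ and its standard consequence

$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\nu)+\ln2}{\ln(1/\nu(E))}.\tag{5}$$

**Lemma 8.** *For an $(\epsilon,0)$-DP prior, there is a fixed distribution $\bar P$ on $\mathcal H$ such that*

$$\mathrm{KL}\big(\mathrm{law}(\mathcal D,h)\,\|\,\mathcal T\otimes\bar P\big)\le J+\epsilon m.$$

*This includes data-free priors, with $\epsilon=0$.*

*Proof.* Fix a sample $S_0$. The law of $P(S)$ has density at most $e^{\epsilon m}$ with respect to that of $P(S_0)$. Compare the law of $(\mathcal D,S,P,h)$ with the law in which $P$ is drawn as $P(S_0)$ and $h\sim P$. By the chain rule and (1), the divergence is at most $\epsilon m+J$. Marginalize to $(\mathcal D,h)$. ∎

### A.2 Proof of Theorem 1

Call $j$ the *level* of $(x_j,t_j)$, and put $\ell_j=\mathbf 1[h(x_j)\ne t_j]$. The point $x_j$ depends only on $t_1,\dots,t_{j-1}$, and $t_j$ is a fresh fair bit. Hence

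$$\text{for each fixed }h,\quad(\ell_1,\dots,\ell_d)\text{ is uniform on }\{0,1\}^d.\tag{6}$$

**(c)** Condition on the levels of the examples in $S$, which are independent of $t$. The law $\pi(U,S)$ assigns independent fair bits to distinct levels and does not depend on $t$. By (6), $\mathbb E_t\,\pi(P,S)=\pi(U,S)$ for every $P$. Jensen's inequality gives $\mathbb E_t\,\Gamma(\pi(P,S))\ge\Gamma(\pi(U,S))$.

**(b)** By (c), $U$ is entropy-optimal. Since $-\ln$ is strictly convex, every entropy-optimal $P$ satisfies $Z(S,P)=Z(S,U)$ for every $t$ and every $m$-tuple of levels.

Fix $t$. If level $j$ occurs $n_j$ times, then

$$Z(S,P)=\mathbb E_{h\sim P}\prod_j\big(1-(1-e^{-\lambda n_j})\ell_j\big).$$

Each nonempty set $A$ of at most $m$ levels is the support of some tuple. For that tuple, the coefficient of $\prod_{j\in A}\ell_j$ is nonzero, and all other monomials involve proper subsets of $A$. Induction on $|A|$ gives $\mathbb E_P\prod_{j\in A}\ell_j=2^{-|A|}$. So any $m$ of the $\ell_j$ are independent fair bits under $P$.

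Suppose that $S$ repeats a level and misses the test level. Then at most $m$ levels are involved, so under $P$ the test loss is a fair bit independent of the training losses. It remains fair under the posterior. The test level is missed with probability $(1-1/d)^m$, and $S$ has no repetition with probability at most $e^{-m(m-1)/(2d)}$. This proves the bound.

**(d)** By (6) and Hoeffding's lemma, $\mathbb E\,e^{s(1/2-\mathcal L(h,\mathcal D))}\le e^{s^2/(8d)}$ under $\mathcal T\otimes\bar P$. Donsker–Varadhan and Lemma 8 give $s(\frac12-R)\le J+s^2/(8d)$. Optimize over $s>0$.

**(a)** Suppose that $t'$ first differs from $t$ at digit $i=d-s+1$. Then $c_{t'}$ errs exactly at the levels $j\ge i$ with $t_j=t_i$. There are $2^{s-1}$ such thresholds. They all err on the same $N_s$ levels, where $N_s\sim1+\mathrm{Bin}(s-1,\frac12)$, and hence on the same $M_s\sim\mathrm{Bin}(m,N_s/d)$ examples.

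The threshold $c_t$ makes no errors. So for any $\theta\in(0,1]$, the posterior mass of this group is at most

$$\min\{1,2^se^{-\lambda M_s}\}\le2^{\theta s}e^{-\theta\lambda_0M_s}.$$

Put $a=(1-e^{-\theta\lambda_0})/\kappa$. Since $m/d\ge1/\kappa$, the expected mass is at most

$$2^{\theta s}\,\mathbb Ee^{-aN_s}\le q(\theta)^s,\qquad q(\theta)=2^\theta\,\frac{1+e^{-a}}2.$$

Now $q(0)=1$ and $q'(0)=\ln2-\lambda_0/(2\kappa)<0$. Choose $\theta$ with $q(\theta)<1$. Each threshold in group $s$ has error at most $s/d$, so $R(P^\circ)\le d^{-1}\sum_{s\ge1}s\,q(\theta)^s$. ∎

### A.3 Proof of Corollary 2

Let $u=\beta/(cn)$, and let $\widehat J(P)$ be the average of $-F_\beta(P,S_i)$ over the $n$ tasks. Since $-F_\beta\in[0,\beta]$, convexity and the inequality $1-e^{-u}\ge u/(1+u)$ give

$$\mathbb E\,e^{F_\beta(P,S)/(cn)}\le1-(1-e^{-u})\frac{J(P)}\beta\le\exp\Big(-\frac{J(P)}{cn(1+u)}\Big).$$

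By independence of the tasks, $\mathbb E\exp\{(J(P)/(1+u)-\widehat J(P))/c\}\le1$. Donsker–Varadhan then gives

$$\frac{\mathbb E\,\mathbb E_{\mathcal Q}J}{1+u}\le\mathbb E\big[\mathbb E_{\mathcal Q}\widehat J+c\,\mathrm{KL}(\mathcal Q\|\mathcal P)\big]\le\mathbb E\,\mathbb E_{\mathcal P}\widehat J=J_0.$$

Apply Theorem 1(d) and Jensen's inequality. ∎

### A.4 Proof of Theorem 3

**Upper bound.** Fix an environment and an entropy-optimal $P$. Define

$$\Psi_{\mathcal D}(g)=\mathbb E_{S\sim\mathcal D^m}\frac{e^{-\beta\widehat{\mathcal L}(g,S)}}{Z(S,P)}.$$

The joint law of the task and the output is $\mathcal T(\mathcal D)P(h)\Psi_{\mathcal D}(h)$.

*Step 1: optimality.* The derivative of $J$ at $P$ in the direction of the point mass at $g$ is nonnegative. This says that

$$\mathbb E_{\mathcal D\sim\mathcal T}\Psi_{\mathcal D}(g)\le1\quad\text{for every }g\in\mathcal H.\tag{7}$$

*Step 2: comparison.* Fix $\mathcal D$ and $h$. Let $\nu$ be the law of $S$ whose density with respect to $\mathcal D^m$ is proportional to $e^{-\beta\widehat{\mathcal L}(h,S)}/Z(S,P)$. Replacing one example changes this density by a factor of at most $e^{2\lambda}\le e^4$. Hence each one-example marginal of $\nu$ has density in $[e^{-4},e^4]$ with respect to $\mathcal D$. By Jensen's inequality,

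$$\frac{\Psi_{\mathcal D}(g)}{\Psi_{\mathcal D}(h)}=\mathbb E_\nu\,e^{\beta(\widehat{\mathcal L}(h,S)-\widehat{\mathcal L}(g,S))}\ge\exp\Big(\beta\big[e^{-4}\mathcal L(h,\mathcal D)-e^4\mathcal L(g,\mathcal D)\big]\Big).\tag{8}$$

*Step 3: random improvement.* Let $r\in\{1,\frac12,\frac14,\dots\}$ satisfy $r>2^{13}\alpha^\star(\beta/800)$. Starting from $h$, make 14 random steps, at the levels $\alpha=r,r/2,\dots,2^{-13}r$. Each step draws from the optimal $G$ in the definition of $\rho_{\rm loc}(\alpha)$ for the current classifier. If $r=1$, the first step instead replaces $h$ by $1-h$.

The law of the result $g$ depends only on $h$ and $r$. Each level $\alpha\le\frac12$ that is used satisfies $\rho_{\rm loc}(\alpha)<\beta\alpha/800$, and the levels sum to less than $2r$. So for each $\mathcal D\in\mathfrak D$ with $\mathcal L(h,\mathcal D)\in(r/2,r]$,

$$\Pr\big[\mathcal L(g,\mathcal D)\le2^{-14}r\big]\ge e^{-\beta r/400}.$$

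On this event, the ratio in (8) is at least $e^{\beta r/200}$, because $e^{-4}/2-e^42^{-14}>1/200$. Thus $\mathbb E_g\Psi_{\mathcal D}(g)\ge e^{\beta r/400}\Psi_{\mathcal D}(h)$ for these tasks. Summing over them and using (7),

$$\mathbb E_{\mathcal D\sim\mathcal T}\Big[\Psi_{\mathcal D}(h)\,\mathbf 1\{\mathcal L(h,\mathcal D)\in(r/2,r]\}\Big]\le e^{-\beta r/400}.$$

*Step 4: summation.* Average over $h\sim P$. The error of the output lies in $(r/2,r]$ with probability at most $e^{-\beta r/400}$. The remaining dyadic values of $r$ contribute at most $2^{13}\alpha^\star(\beta/800)$ to $R(P)$. Finally,

$$\sum_rr\,e^{-\beta r/400}\le2\int_0^\infty e^{-\beta s/400}\,ds=\frac{800}\beta.$$

**Lower bound.** It suffices to show that $\mathcal E\ge\alpha/4$ whenever $\rho_{\rm loc}(\alpha)\ge4\beta\alpha$ and $\beta\alpha\ge1$. Let $h_0$ attain the minimum in the definition of $\rho_{\rm loc}(\alpha)$.

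The tasks induce only finitely many sets $\{g:\mathcal L(g,\mathcal D)\le\alpha/2\}$. The minimax theorem therefore gives an environment $\mathcal T$, supported on tasks with $\mathcal L(h_0,\mathcal D)\le\alpha$, such that

$$\mathcal T\{\mathcal D:\mathcal L(g,\mathcal D)\le\alpha/2\}\le e^{-4\beta\alpha}\quad\text{for every }g.$$

The point mass at $h_0$ has $J\le\beta\alpha$, so every entropy-optimal prior does too. By Lemma 8 and (5), the output has error at most $\alpha/2$ with probability at most $(\beta\alpha+\ln2)/(4\beta\alpha)\le\frac12$. Hence $R\ge\alpha/4$.

**Concept classes.** Let $A\ge1$, and let $\mathcal D$ be realizable with $\mathcal L(h,\mathcal D)\le\alpha\le\frac12$. Choose $z$ in the support of $\mathcal D$ on which $h$ is correct. Let $\mathcal D'$ draw from $\mathcal D$ with probability $1/A$ and return $z$ otherwise.

Then $\mathcal D'$ is realizable and $\mathcal L(h,\mathcal D')\le\alpha/A$. Moreover, $\mathcal L(g,\mathcal D')\le\alpha/(2A)$ implies $\mathcal L(g,\mathcal D)\le\alpha/2$. Hence $\rho_{\rm loc}(\alpha/A)\ge\rho_{\rm loc}(\alpha)$, which gives $\alpha^\star(\beta/A)\le A\,\alpha^\star(\beta)$ for all $\beta>0$. Apply this with $A=800$ and $A=4$. ∎

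### A.5 Proof of Proposition 4

**Boosting.** For $\gamma\in(0,\frac12)$,

$$\rho(\alpha)\le\Big\lceil\frac{\ln(1/\alpha)}{2\gamma^2}\Big\rceil\,\rho(\tfrac12-\gamma).\tag{9}$$

To see this, take the majority of $T$ independent draws from the prior that attains $\rho(\frac12-\gamma)$. Given $\mathcal D$, reweight it after each draw as in AdaBoost with fixed edge $\gamma$ [Freund and Schapire, 1997]. The reweighted tasks are realizable. So with probability at least $e^{-T\rho(1/2-\gamma)}$, every draw has error at most $\frac12-\gamma$ on its task. On this event the majority has error at most $(1-4\gamma^2)^{T/2}\le e^{-2\gamma^2T}$, which proves (9).

**Upper bound.** For fixed $h$ and $\mathcal D$,

$$\mathbb E_S\exp\{m(1-e^{-\lambda})\mathcal L(h,\mathcal D)-\beta\widehat{\mathcal L}(h,S)\}\le1.$$

Since $m(1-e^{-\lambda})\ge\bar\beta/2$, Donsker–Varadhan and (1) give $R(P)\le2J(P)/\bar\beta$.

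Let $\alpha\le\frac12$, and take the prior that attains $\rho(\alpha)$. Restrict the expectation defining $Z$ to classifiers of error at most $\alpha$. Jensen's inequality gives

$$\min_PJ(P)\le\rho(\alpha)+\beta\alpha.\tag{10}$$

If $\beta>m$, also flip each label of the drawn classifier independently with probability $\alpha$. A classifier with $e$ training errors then fits $S$ with probability at least $\alpha^e(1-\alpha)^m$. In both cases,

$$\min_PJ(P)\le\rho(\alpha)+\bar\beta\alpha\big(2+\ln(1/\alpha)\big).$$

Take $\alpha=k/(2\bar\beta)$ and apply (9) with $\gamma=\frac14$.

**Lower bound.** By the minimax theorem, there is an environment in which each fixed classifier has error at most $\frac14$ with probability at most $e^{-k}$. Put $q=k/(4\bar\beta)$. Replace each task $\mathcal D$ by the task that draws from $\mathcal D$ with probability $q$ and otherwise returns one fixed point of its support.

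We have $Z(S,U)=\prod_x(1+e^{-\lambda n_x})/2$, where $n_x$ counts the occurrences of $x$. Each factor is at least $\max\{\frac12,e^{-\lambda n_x}\}$, so $J(U)\le\ln2+q\bar\beta$.

Apply Lemma 8 and (5) to an entropy-optimal prior, indexing the new tasks by the original $\mathcal D$. This gives

$$\Pr[\mathcal L(h,\mathcal D)\le\tfrac14]\le\frac{2\ln2+k/4}{k}\le\frac12.$$

The error on the new tasks is therefore at least $q/8$. ∎

### A.6 Proof of Theorem 5

**Lemma 9.** *For all $M$ and $\xi>0$, there are $N$ and a random sequence $x_1<\dots<x_M$ in $[N]$ with the following property. For all $A,A'\subseteq[M]$ of equal size, the subsequences $x_A$ and $x_{A'}$ are within $\xi$ in total variation.*

*Proof.* One player chooses the law of the sequence. The other chooses functions $f_{A,A'}:\binom{[N]}{|A|}\to[0,1]$. The payoff is

$$\sum_{A,A'}\mathbb E[f_{A,A'}(x_A)-f_{A,A'}(x_{A'})].$$

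It is bilinear, and its maximum over the functions is the sum of the total variation distances.

Given the functions, color each subset of $[N]$ of size $s\le M$ by the values of all $f_{A,A'}$ with $|A|=s$, rounded down to multiples of $\xi4^{-M}$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives an $M$-set that is homogeneous for every $s$. On this set the payoff is at most $\xi$. The minimax theorem finishes the proof. ∎

**The environment.** Let $B$ be a large even integer, $w=B^6$ and $M=Bw$. Draw $x$ from Lemma 9 with $\xi=1/w$. The task is uniform on $x_1,\dots,x_M$, with label 1 on the first half and label 0 on the second. The sample consists of the points at independent uniform ranks $r_1,\dots,r_m$.

Split the ranks into $B$ consecutive blocks of length $w$, and let $u_i$ be the block of $r_i$. For a classifier $h$, let $\theta_u$ be the mean of $h(x_j)$ over block $u$. Then

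$$\mathcal L(h,\mathcal D)=\frac1B\sum_{u\le B/2}(1-\theta_u+\theta_{B+1-u}).\tag{11}$$

A *jump* is a pair of adjacent blocks whose means differ by more than $B^{-2}$. Below, $h\sim Q$.

*Step 1: jumps occur only at sampled blocks.* Condition on the ranks, which also fixes the labels. Consider two adjacent unsampled blocks, and ranks $j<j'$ in their union. The quantity $\mathbb E[h(x_j)h(x_{j'})]$ is the expectation of a $[0,1]$-valued function of the subsequence at the ranks $\{r_1,\dots,r_m,j,j'\}$. This function is the same for all such pairs, because $j$ and $j'$ have the same position relative to the sampled ranks.

By Lemma 9, all these expectations lie within $\xi$ of one number. Expand $(\theta_u-\theta_{u+1})^2$. Its coefficients sum to zero, so that number cancels, and

$$\mathbb E(\theta_u-\theta_{u+1})^2\le2/w+4\xi=6/w.$$

Let $\Omega$ be the event that every jump contains a sampled block. Markov's inequality and a union bound give $\Pr[\Omega^c]\le6B^5/w=6/B$.

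*Step 2: a sampled block is rarely in a jump.* Let $\Lambda(h)$ be the set of blocks that belong to a jump if there are at most $3m$ of them, and the empty set otherwise. On $\Omega$ there are at most $3m$ such blocks. For a prior $P$, define

$$V(P)=\{u:P(u\in\Lambda(h))\ge B^{-1/2}\},\qquad\text{so that}\quad|V(P)|\le3m\sqrt B.$$

Both sets also depend on $x$. Apply (5) conditionally on $x$, $S$ and $P(S)$, and then average. This gives

$$\Pr[u_i\in\Lambda(h)\setminus V(P(S))]\le\frac{K+\ln2}{\ln\sqrt B}.$$

Let $S^i$ be $S$ with its $i$th example replaced by $(x_1,1)$. Conditionally on $x$ and the ranks, privacy gives

$$\Pr[u_i\in V(P(S))]\le e^\epsilon\Pr[u_i\in V(P(S^i))]+\delta.$$

Given $x$, the block $u_i$ is uniform and independent of $P(S^i)$. For an interval $I$ of blocks, multiply by $\mathbf 1[u_i\in I]$ and average:

$$\Pr[u_i\in I\cap V(P(S))]\le\frac{3me^\epsilon}{\sqrt B}+\frac{\delta|I|}B.$$

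*Step 3: the error.* Take $I=[u,B+1-u]$. If $\Omega$ holds and no $u_i$ lies in $I\cap\Lambda(h)$, then there is no jump inside $I$, so $\theta_u-\theta_{B+1-u}\le1/B$. Each summand in (11) is nonnegative. Hence

$$\mathbb E[1-\theta_u+\theta_{B+1-u}]\ge\Big(1-\frac{m\delta|I|}B\Big)_+-\zeta,\qquad\zeta=\frac7B+\frac{3m^2e^\epsilon}{\sqrt B}+\frac{m(K+\ln2)}{\ln\sqrt B}.$$

The length $|I|$ runs through $2,4,\dots,B$. Comparing the sum in (11) with the integral that defines $\varphi$ gives an expected error of at least $\varphi(m\delta)-1/B-\zeta/2$. Choose $B\ge m$ so large that $1/B+\zeta/2\le\eta$. This choice does not depend on $\delta$.

**Sharpness.** For $s\ge1$, place the threshold at a uniformly chosen one of the $\lceil m/s\rceil$ central order statistics of the inputs. Replacing one example changes this multiset by at most one element, so the rule is $(0,s/m)$-DP. The normalized rank of the chosen point converges in law to the uniform distribution on $[\frac12-\frac1{2s},\frac12+\frac1{2s}]$. The error therefore tends to $1/(4s)$.

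For $s<1$, place the threshold at a uniformly chosen input with probability $s$, and otherwise output a constant classifier. This rule is $(0,s/m)$-DP, and its error tends to $s/4+(1-s)/2$. ∎

### A.7 Proof of Theorem 6

**Finite dimension.** For an $(\epsilon',\delta)$-DP learner, exchanging a training example with a test example gives

$$\mathbb E\mathcal L\le e^{\epsilon'}\mathbb E\widehat{\mathcal L}+\delta,\qquad\mathbb E\widehat{\mathcal L}\le e^{\epsilon'}\mathbb E\mathcal L+\delta.\tag{12}$$

At $\beta=m$, replacing one example changes the Gibbs posterior of a fixed prior by a factor of at most $e^2$. An $(\epsilon,\delta)$-DP prior followed by its Gibbs posterior is therefore $(\epsilon+2,\delta)$-DP. By (1) and (12),

$$R\le e^{\epsilon+2}J/m+\delta.$$

So it suffices to exhibit admissible priors with $J/m\to0$, uniformly over environments.

- *Row 1.* Use (9) and (10), with $\alpha=1/m$.
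- *Row 2.* Bun *et al.* [2020] show that a class of finite Littlestone dimension has an $(\epsilon,\delta)$-DP learner with error and failure probability at most $\alpha$ on realizable tasks, using $O_{\mathcal C,\epsilon}(\alpha^{-1}\ln(1/(\alpha\delta)))$ examples. For $\delta=m^{-c}$, its expected error tends to zero. Take the point mass at its output as the prior. Then $J/m=\mathbb E\widehat{\mathcal L}\to0$ by (12).
- *Row 3.* Run empirical risk minimization over $\mathcal C$ on $\lfloor m\delta_m\rfloor$ randomly chosen examples. This is $(0,\delta_m)$-DP, and its error tends to zero when the VC dimension is finite. Conclude as in Row 2.

**Infinite dimension.** The prior $U$ is admissible, so every minimizer has $J\le m\ln2$.

- *Row 1.* Fix $\gamma\in(0,\frac12)$. By (9), $\rho(\frac12-\gamma)$ is unbounded over finite subdomains. On each subdomain, the minimax theorem gives an environment in which every fixed classifier has error at most $\frac12-\gamma$ with probability at most $e^{-\rho(1/2-\gamma)}$. Lemma 8 and (5) give
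$$R\ge\Big(\frac12-\gamma\Big)\Big(1-\frac{(m+1)\ln2+\epsilon m}{\rho(1/2-\gamma)}\Big).$$
Let $\rho(\frac12-\gamma)\to\infty$, and then let $\gamma\to0$.
- *Row 2.* A class of infinite Littlestone dimension contains the thresholds on $N$ points for every $N$. This is a theorem of Shelah and Hodges; see Alon *et al.* [2019]. Apply Theorem 5 with $K=m\ln2$, and let $\eta\to0$.
- *Row 3.* Take uniform inputs on a shattered set of size $N$, with a uniformly random labeling. Every learner has error at least $\frac12(1-1/N)^m$. Let $N\to\infty$. ∎

### A.8 Proof of Proposition 7

Given the inputs, (4) is the cross-entropy between the true conditional law of $(y_0,\dots,y_m)$ and the law of $(h(x_0),\dots,h(x_m))$ under the prior. The true law gives equal labels to equal inputs, so some prior induces it. By Gibbs' inequality, every minimizer induces it.

Conditioning on $y_1,\dots,y_m$ therefore gives the true conditional probability $p$ that $y_0=1$. The Gibbs error is $\mathbb E[2p(1-p)]\le2\,\mathbb E\min\{p,1-p\}$. The quantity $\mathbb E\min\{p,1-p\}$ is both the least possible error and the error of the majority vote. ∎
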